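\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\begin{document}
\title{What Does a Backward Shift Buy?\\ Worst-Case Limits of Layered Adaptive Video Streaming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Backward-Shifted Coding (BSC) protects a video against sudden losses of capacity by sending the base layer ahead of the enhancement layers. We ask how much of this protection is out of reach for an ordinary player that fetches segments in order. We use a fluid model with a finite buffer, arbitrary throughput and an additive concave utility, without switching costs or coding overhead. Basic BSC is matched on every channel by an in-order player. We find the exact optimal regret and competitive ratio of in-order players for every utility in the model. For two layers we also find them for players that shift freely. In the worst case over bitrates and utilities, the optimal ratio is $1/2$ in order, at most $2/3$ for BSC with bitrate adaptation, and $8/9$ with free shifts. For any number of layers, free shifts guarantee a ratio of $0.717$, whereas in-order players guarantee no positive constant. For logarithmic utility and a bitrate range $R\to\infty$, the optimal regret per unit time is $(1/e+o(1))\ln R$ in order and $\ln\ln\ln R-1+o(1)$ with free shifts, while that of BSC remains of order at least $\ln R$.
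\end{abstract}
\begin{IEEEkeywords}
Scalable Video Coding, Backward-Shifted Coding, Quality of Experience, Competitive Analysis
\end{IEEEkeywords}

\section{Introduction}
A video player has to spend its bandwidth before it knows how long that bandwidth will last. A low bitrate fills the buffer quickly and is the right choice if an outage follows. A high bitrate is the right choice if the channel stays good. In ordinary Dynamic Adaptive Streaming over HTTP (DASH), this choice is made once per segment, in playback order.

With Scalable Video Coding (SVC), a segment can be fetched at low quality and upgraded later. Ye, El-Azouzi, Jimenez, Altman and Valentin \cite{bsc} use this freedom in Backward-Shifted Coding (BSC). Each packet carries the enhancement layers of one frame and the base layer of a frame that lies a fixed offset further ahead. They study the Quality of Experience (QoE) under Poisson arrivals and compare it with that of a player that keeps a single bitrate. A sequel \cite{bsc2} adapts the bitrates of both parts of the packet and reports gains in simulation over several DASH rules.

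These comparisons involve particular rules, so they do not isolate the effect of the shift. Could a better in-order rule obtain the same gain? If not, does BSC obtain all that shifting can offer? We answer both questions in the setting that motivates BSC, where the capacity can change at any moment without warning.

\subsection{Related Literature}
Among in-order players, the buffer-based rules of \cite{bba} avoid starvation when the throughput stays above the lowest bitrate. BOLA \cite{bola} is near-optimal for stationary ergodic throughput and large buffers. The authors of \cite{l2a} allow adversarial throughput but relax the buffer constraints to time averages, and the guarantees of SODA \cite{soda} depend on predictions.

For layered video, the idea of keeping longer buffers for lower layers goes back at least to \cite{rejaie}. Saparilla and Ross \cite{saparilla} divide a stochastic bandwidth between two layers when storage is abundant. Optimal offline schedules, together with online variants evaluated experimentally, appear in \cite{rajendran,lbp}. We know of no earlier exact worst-case guarantee for either kind of player with a hard buffer limit and no predictions.

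If time is slotted and playback never pauses, layered streaming is a case of online matching with concave returns. Devanur and Jain \cite{dj} obtain the ratio $1-1/e\approx0.632$ for every concave utility; see \cite{patton,kmps} for recent generalizations and proofs. That constant is tight for general matching. We exceed it by using the sliding window of the buffer.

We borrow three ideas. Writing a concave utility as a mixture of functions $\min(s,\theta)$ is standard (see, e.g., \cite{kmps}). The optimality of greedy admission under a leaky-bucket constraint is classical \cite{nc}. Spending just enough of a resource to maintain a target guarantee comes from one-way trading \cite{elyaniv,pursuit}. In our problem the resource is buffer space, which playback keeps renewing.

\subsection{Main Contributions}
All results concern the fluid model of Section~\ref{model}.
\begin{itemize}
\item[1.] We show that basic BSC, whose leading part is always the base layer, is matched on every channel by an in-order player (Proposition~\ref{emul}).
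\item[2.] We determine the optimal regret and competitive ratio of in-order players for every utility in the model. The optimal player follows a weighted average of constant-bitrate players (Theorem~\ref{inorder}).
\item[3.] We solve the two-layer problem with free shifts. Its ratio is always at least $8/9$, while the infimum is $1/2$ in order and at most $2/3$ for adaptive BSC (Theorem~\ref{two}).
\item[4.] We give one shifting rule with ratio at least $0.717$ for any number of layers and all utilities in the model (Theorem~\ref{harm}).
\item[5.] For logarithmic utility and a growing bitrate range $R$, we show that this rule, suitably tuned, has optimal regret up to $o(1)$. The regret is triply logarithmic in $R$, whereas packets with a bounded number of shifted parts incur logarithmic regret (Theorem~\ref{logthm}).
\end{itemize}

\subsection{Paper Organization}
Section~\ref{model} introduces the model and the classes of players. Section~\ref{math} treats in-order players and two layers, and Section~\ref{many} treats many layers. Section~\ref{num} gives numerical values and Section~\ref{concl} discusses what remains open.

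\section{System Model}
\label{model}
We first describe the channel and the QoE, and then place DASH and BSC in this framework.

\subsection{Channel, Buffer and QoE}
The unit of time is the length of the playback buffer. A \emph{channel} of duration $T\ge1$ is a right-continuous step function $c(t)\ge0$, with finitely many steps, that vanishes for $t\ge T-1$. The last unit of time lets the buffer drain.

Positions in the video are numbers $x\ge0$. A \emph{schedule} consists of a playhead $p(t)$ and a profile $q(t,x)$, the bitrate received for position $x$ by time $t$. The playhead starts at $0$ and moves at a speed in $[0,1]$, so it may pause. The profile starts at $0$ and is nondecreasing in $t$. For $s<t$, the increment $q(t,\cdot)-q(s,\cdot)$ vanishes outside $[p(s),p(t)+1]$ and has integral at most $\int_s^tc$.

A \emph{utility} is a concave nondecreasing function $U$ with $U(0)=0$. It is linear with positive slope on a maximal interval $[0,b]$, where $b>0$ is the base bitrate, and constant beyond the top bitrate $R$. We write $U'$ for the right derivative. The score of a schedule is
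\[
Q=\int_0^\infty U(q(T,x))\,dx .
\]
Time lost to starvation earns nothing. A finite bitrate ladder corresponds to a piecewise linear $U$, an intermediate bitrate being a mixture of frames at the two neighboring levels. Playing a position with $q<b$ means skipping frames. Our impossibility results allow both skips and pauses. The players we construct never skip, and they play all that they fetch by time $T$.

A \emph{player} is a rule, possibly randomized, that builds a schedule from the past and present values of $c$ without knowing $T$. Let $\OPT$ be the supremum of $Q$ over all schedules for the channel. A player has \emph{regret} $V$, respectively \emph{ratio} $\rho$, if for some constant $C$ and all channels
\[
\E Q\ge\OPT-VT-C,\quad\text{resp.}\quad \E Q\ge\rho\,\OPT-C .
\]
The constant $C$ ensures that our impossibility results are not start-up effects. The players with which we attain these guarantees are deterministic and have $C=0$.

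Let $F_z(t)=|\{x:q(t,x)>z\}|$ be the length of video for which the infinitesimal layer $z$ has been received. Then $\int q\,dx=\int F_z\,dz$ and $\int U(q)\,dx=\int U'(z)F_z\,dz$. Since $U'$ is nonincreasing, whenever $0\le f_z\le y$ and $\int f_z\,dz\le s$ we have
\begin{equation}\label{bath}
\int_0^\infty U'(z)f_z\,dz\le y\,U(s/y).
\end{equation}
The right side is read as $0$ when $y=0$.

\subsection{Mapping from DASH and BSC to the Model}
Suppose that each packet opens one new segment and touches at most $K$ segments in all. Then no layer can grow more than $K$ times as fast as new segments are opened. Accordingly, a player is \emph{$K$-part} if it has a nondecreasing absolutely continuous \emph{pointer} $n(t)\in[p(t),p(t)+1]$ such that $q(t,x)=0$ for $x>n(t)$ and
\begin{equation}\label{kpart}
F_z(t)-F_z(s)\le K\,(n(t)-n(s))\quad(z\ge0,\ s<t).
\end{equation}
An \emph{in-order} player gives each position all its bits at the moment the pointer passes it. This is ordinary DASH, and it is one-part. BSC \cite{bsc,bsc2} is two-part, with the pointer at the leading segment of the packet. This covers its start-up phase, every offset, and every rule for adapting the two bitrates.

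We denote by $V_K$ the infimum of the regrets and by $\rho_K$ the supremum of the ratios of $K$-part players. For unrestricted players, which shift freely, we write $V_\infty$ and $\rho_\infty$.

In basic BSC \cite{bsc}, every packet carries at least one base layer and at most one copy of each enhancement layer. The next statement therefore applies to it, whether or not late enhancement layers are still transmitted.

\begin{prop}\label{emul}
Suppose that a player never skips, that its profile takes no value in $(0,b)$, and that $F_z(t)-F_z(s)\le F_0(t)-F_0(s)$ for all $z$ and $s<t$. Then some in-order player that never skips has, on every channel, the same playhead and at least the same score.
\end{prop}
\begin{proof}
Simulate the given player and use the pointer $n=F_0$. We have $p\le n\le p+1$ and $b(n(t)-n(s))\le\int_s^tc$. Give position $n(t)$ the bitrate $c(t)/n'(t)\ge b$ when $n'(t)>0$. The score then grows at rate $n'U(c/n')$. By \eqref{bath}, applied to the increments of $F_z$ over short intervals, the score of the given player grows no faster.
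\end{proof}
In particular, the two players have the same start-up delay and the same starvations.

\section{Worst-Case Performance Evaluation}
\label{math}
Our players simulate constant-bitrate players and combine their download rates linearly. We set up this construction first, and then apply it to in-order players and to two layers.

\subsection{Constant-Bitrate Players}
For $\theta>0$, consider a virtual player that fetches everything at bitrate $\theta$ and plays whenever it can. Its buffer $v_\theta$ starts at $0$ and moves at speed $c/\theta-1$, clipped to $[0,1]$. Its download rate is
\[
d_\theta(t)=\begin{cases}\theta&\text{if }v_\theta(t)=1\text{ and }\theta\le c(t),\\ c(t)&\text{otherwise.}\end{cases}
\]
Put $X_\theta=\int_0^Td_\theta$. The buffer limit gives
\begin{equation}\label{leaky}
\int_s^td_\theta\le\theta\,(1+t-s),\qquad X_\theta\le\theta T .
\end{equation}

\begin{lem}\label{cbr}
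There are measures $\nu_t$ of mass $c(t)$ and a measure $\sigma$ of mass at most $T$, all on $[0,\infty)$, such that
\[
d_\theta(t)=\nu_t([0,\theta)),\qquad X_\theta=\int\min(s,\theta)\,\sigma(ds).
\]
Moreover $\OPT\le\int U\,d\sigma$. For every concave, nondecreasing and eventually constant $W$ with $W(0)=0$ and $W'(0)<\infty$,
\begin{equation}\label{transfer}
\int_0^T\!\!\int W'\,d\nu_t\,dt=\int W\,d\sigma .
\end{equation}
\end{lem}
\begin{proof}
By induction over the steps of $c$, $v_\theta(t)$ is continuous and nonincreasing in $\theta$. Hence the first case in the definition of $d_\theta(t)$ holds on an interval $(0,\Theta]$, with $0\le\Theta\le c(t)$. Take for $\nu_t$ the Lebesgue measure on $[0,\Theta]$ plus an atom $c(t)-\Theta$ at $\Theta$.

For any schedule, the increment of $\int\min(q(t,x),\theta)\,dx$ over a time interval $I$ is at most $\int_Ic$ and at most $\theta(1+|I|)$. So for any finite family of disjoint intervals $I_j$, its final value is at most
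\begin{equation}\label{cut}
\int_{[0,T]\setminus\bigcup I_j}c\;+\;\theta\sum_j(1+|I_j|).
\end{equation}
The same bound holds for $X_\theta$. Now, for each excursion of $v_\theta$ from $0$ that reaches $1$, take the interval from its start to its last visit to $1$. There are finitely many, since each such excursion lasts at least one unit. The virtual player fetches exactly $\theta(1+|I_j|)$ bits in $I_j$ and all available bits elsewhere. Thus $X_\theta$ is the minimum of \eqref{cut} over all families, and it bounds $\int\min(q(T,x),\theta)\,dx$.

As a minimum of nondecreasing affine functions, $X_\theta$ is concave and nondecreasing in $\theta$. It is at most $\theta T$ and is constant for $\theta\ge\max c$. Its negative second derivative is the required $\sigma$.

Finally, write $W(s)=\int\min(s,\theta)\,m(d\theta)$, where $m((s,\infty))=W'(s)$. By Tonelli's theorem, both sides of \eqref{transfer} equal $\int X_\theta\,m(d\theta)$. For $W=U$ this integral bounds the score of every schedule.
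\end{proof}

The next lemma turns download speeds for the layers into a player. The speeds need not be ordered in $z$.

\begin{lem}\label{real}
Let $g_z(t)\ge0$ be jointly measurable and determined by the channel up to time $t$. Suppose that
\[
\int_0^\infty g_z(t)\,dz\le c(t),\qquad\int_s^tg_z\le1+t-s .
\]
Then some player that never skips, and that depends on $U$ only through $b$, has $Q\ge\int U'(z)\int_0^Tg_z(t)\,dt\,dz$.
\end{lem}
\begin{proof}
For each $z$, feed $g_z$ into a fluid queue with unit service rate. Its content is
\[
y_z(t)=\sup_{s\le t}\Big(\int_s^tg_z-(t-s)\Big)\le1 .
\]
Let $o_z\in[0,1]$ be its output rate. Set $p(t)=t$ and
\[
q(t,x)=\int_0^\infty o_z(x)\,\mathbf 1\{x<t+y_z(t)\}\,dz .
\]
This is causal because $o_z=1$ on $[t,t+y_z(t))$. It is nondecreasing in $t$, changes only inside the buffer, and uses bits at rate $\int g_z\,dz$. The queues are empty at time $T$, so \eqref{bath} gives $U(q(T,x))\ge\int U'(z)o_z(x)\,dz$. Integrating over $x$ proves the bound on $Q$.

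It remains to replace skips by pauses. Let $H_t(x)=\int_0^x\min(q(t,\xi)/b,1)\,d\xi$. Use the playhead $H_t(t)$, and give position $H_t(x)$ the bitrate $\max(q(t,x),b)$ whenever $q(t,x)>0$. This preserves the number of bits and the buffer limit. It preserves the score because $U$ is linear on $[0,b]$.

To see that the new profile is nondecreasing in $t$, note that $q(t,\cdot)$ is final on $[0,t)$ and nonincreasing on $[t,\infty)$. So $H_t$ never changes again on $[0,t)$, nor on the adjacent interval where $q\ge b$. All further occupied positions hold exactly the bitrate $b$, and the occupied length $H_t(\infty)$ is nondecreasing.
\end{proof}

For the impossibility results, a \emph{round} is a random channel of bounded duration $T$, together with a comparison schedule of score $O$ that plays all it fetches within the round.

\begin{lem}\label{rounds}
Let $G$ be the increase of a player's score during a round. Suppose that $\E[O-G]\ge\delta>0$ for every past and every value of the player's random seed. Then its regret is at least $\delta/\E T$ and its ratio is at most $1-\delta/\E O$.
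\end{lem}
\begin{proof}
Concatenate $N$ independent rounds. Then $\OPT$ is at least the sum of their comparison scores. Take expectations in the definitions, divide by $N$, and let $N\to\infty$.
\end{proof}
We call $O-G$ the \emph{loss}. Since $U$ is subadditive, $G$ is at most the score that the bits fetched in the round would have on their own.

A \emph{burst} of size $s$ delivers $s$ bits at a constant rate $h$, and the comparison schedule pauses during it. We write all estimates in the limit $h\to\infty$. For finite $h$, a playhead moves by $O(1/h)$ during the bursts of a round. As $U$ is bounded, this changes each estimate below by $O(1/h)$, uniformly in the player.

\subsection{Analysis of In-Order Players}
If each bit advances the pointer by $y$, it earns $P(y)=yU(1/y)$. The function $P$ is concave. It increases strictly from $0$ to $U'(0)$ on $[0,1/b]$ and is constant afterwards. Let $\psi:[0,U'(0)]\to[0,1/b]$ be its inverse, which is continuous, increasing and convex. Thus $\psi(a)$ is the buffer space that a bit must occupy to earn $a$.

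\begin{thm}\label{inorder}
For every utility $U$, the ratio $\rho_1$ is the unique solution in $(0,1]$ of
\begin{equation}\label{rho1}
\int_0^R\psi(\rho\,U'(s))\,ds=1 .
\end{equation}
The regret is $V_1=\int_0^R(U'(s)-a_*)^+ds$, where $a_*$ is the unique solution in $(0,U'(0)]$ of
\begin{equation}\label{v1}
\int_0^R\psi(\min(a,U'(s)))\,ds=1 .
\end{equation}
Both values are attained by in-order players.
\end{thm}
\begin{proof}
Both integrals are continuous and strictly increasing in the parameter, and they vanish at $0$. At the right endpoint, the interval $[0,b]$ alone contributes $1$. So the solutions exist and are unique. Let $W(0)=0$ and either $W'=\rho U'$ or $W'=\min(a,U')$. In the second case $U-W\le V(a):=\int(U'-a)^+$, with equality from the first point at which $U'\le a$.

\emph{The player.} Suppose that $\int\psi(W')=1$. Define a measure $\kappa$ on $(0,R]$ by $\kappa((s,\infty))=\psi(W'(s))$, so that $\int\theta\,\kappa(d\theta)=1$. Start the pointer at $0$ and move it at speed
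\begin{equation}\label{pointer}
n'(t)=\int d_\theta(t)\,\kappa(d\theta)=\int\psi(W')\,d\nu_t .
\end{equation}
By \eqref{leaky}, $n(t)-n(s)\le1+t-s$. If we play whenever possible, the buffer therefore never exceeds $1$. Fetch at bitrate $c/n'\ge b$. By Jensen's inequality, the score grows at rate
\[
c\,P(n'/c)\ge\int P(\psi(W'))\,d\nu_t=\int W'\,d\nu_t .
\]
Lemma~\ref{cbr} gives $Q\ge\int W\,d\sigma$. This is at least $\rho\,\OPT$ in the first case and $\OPT-V(a)T$ in the second.

\emph{The converse.} If the solution is the right endpoint, there is nothing to prove. Otherwise take the parameter strictly between the two. Then $\int\psi(W')>1$ and $W'(0)<U'(0)$. The function $\mu(s)=\psi'(W'(s))$, with $\psi'$ the right derivative, is bounded and nonincreasing, and $\mu(0)>0$. The round is one burst of random size $S\le R$, with $\Pr(S>s)=\mu(s)/\mu(0)$ for almost every $s<R$, followed by the final outage. Thus $T=1$, and we can take $O=U(S)$.

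Let $G(s)$ and $N(s)$ be the increases of the score and the pointer of a one-part player after $s$ bits of the burst. By \eqref{bath} and \eqref{kpart}, $G'\le P(N')$ almost everywhere. Hence $\int_0^R\psi(G')\le N(R)\le1$, and convexity gives
\begin{align*}
\mu(0)\,\E[G(S)-W(S)]&=\int_0^R\mu\,(G'-W')\\
&\le\int_0^R\big(\psi(G')-\psi(W')\big)<0 .
\end{align*}
In the first case the expected loss exceeds $(1-\rho)\E O$. In the second, $\mu=\mu(0)$ as long as $U'>a$, so $W(S)=U(S)-V(a)$ almost surely and the expected loss exceeds $V(a)$. Apply Lemma~\ref{rounds} and let the parameter decrease to the solution.
\end{proof}
For a finite ladder, $\kappa$ is carried by the ladder bitrates. The optimal player then keeps one virtual buffer per bitrate, and \eqref{pointer} places its pointer at a fixed weighted average of the virtual pointers.

\subsection{Analysis of Two Layers}
Normalize the top bitrate to $1$. Let the base bitrate be $\alpha\in(0,1)$ and put $\beta=1-\alpha$. Up to scaling, a two-layer utility with strictly decreasing positive slopes is
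\begin{equation}\label{u2}
U(s)=w\min(s,\alpha)+\min(s,1),\qquad w>0 .
\end{equation}
The score is $w\alpha$ times the length of video played, plus the number of bits played. Thus $w$ weighs starvation against mean bitrate.

\begin{thm}\label{two}
For the utility \eqref{u2},
\[
V_\infty=\frac{\alpha\beta w}{1+w},\qquad
1-\rho_\infty=\frac{\beta}{1+1/\alpha+w+1/w}.
\]
For $K$-part players, with $k=\alpha+K\beta$,
\[
V_K\ge\frac{\alpha\beta w}{k+\alpha w},\qquad
1-\rho_K\ge\frac{\beta}{1+k+\alpha w+k/w},
\]
with equality for $K=1$. Consequently
\[
\min_w\rho_1=\frac{1+\sqrt\alpha}{2},\qquad
\min_w\rho_\infty=\frac{(1+\alpha)^2}{1+3\alpha},
\]
and over all $\alpha$ and $w$,
\[
\inf\rho_1=\frac12,\quad\inf\rho_K\le\frac K{K+1},\quad\min\rho_\infty=\frac89 .
\]
\end{thm}
\begin{proof}
\emph{The players.} Put $A=X_\alpha/\alpha-X_1$ and $B=X_1-X_\alpha$. By Lemma~\ref{cbr} both are nonnegative, $A+B=\beta X_\alpha/\alpha\le\beta T$, and
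\[
\OPT\le O^*:=wX_\alpha+X_1=\frac{\alpha(1+w)A+(1+\alpha w)B}{\beta}.
\]
For $\eta\in[0,1]$, use the speeds
\begin{equation}\label{elastic}
g_z=\begin{cases}\eta\,d_\alpha/\alpha+(1-\eta)\,d_1,&z<\alpha,\\ d_1-\eta\,d_\alpha,&\alpha\le z<1,\end{cases}
\end{equation}
and $g_z=0$ for $z\ge1$. They are nonnegative and use bits at rate $d_1-\eta\alpha(d_1-d_\alpha)\le c$. By \eqref{leaky}, Lemma~\ref{real} applies. The base layer receives $X_\alpha-(1-\eta)\alpha A$ bits, so
\[
Q\ge O^*-w\alpha(1-\eta)A-\eta\alpha B .
\]
The choice $\eta=w/(1+w)$ gives the stated regret. Let $\varepsilon$ be the stated value of $1-\rho_\infty$. The choice $\eta=\varepsilon(1+\alpha w)/(\alpha\beta)$ has $1-\eta=\varepsilon(1+w)/(w\beta)$ and gives $Q\ge(1-\varepsilon)O^*$.

For $K=1$, move the pointer at the first speed in \eqref{elastic} and spend bits at rate $\eta d_\alpha+(1-\eta)d_1$. The bitrate lies in $[\alpha,1]$, so
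\[
Q=O^*-w\alpha(1-\eta)A-\eta B .
\]
Take $\eta=\alpha w/(1+\alpha w)$ for the regret. For the ratio take $\eta=\varepsilon(1+\alpha w)/\beta$, where $\varepsilon$ is now the stated value of $1-\rho_1$.

\emph{The converses.} We use two scenarios of equal duration $T$ whose losses satisfy $\mu_1\ell_1+\mu_2\ell_2\ge1$ for constants $\mu_i>0$. Choosing scenario $i$ with probability proportional to $\mu_i$, Lemma~\ref{rounds} gives
\begin{equation}\label{mix}
V\ge\frac1{(\mu_1+\mu_2)T},\qquad1-\rho\ge\frac1{\mu_1O_1+\mu_2O_2}.
\end{equation}

For unrestricted players, both scenarios have $c=1$ until $t_0=\alpha/\beta$. The second adds a burst of size $1$ at $t_0$. Both end with the final outage, so $T=t_0+1=1/\beta$. Fetching at bitrate $\alpha$ in the first and at bitrate $1$ in the second gives
\[
O_1=(1+w)\alpha/\beta,\qquad O_2=(1+\alpha w)/\beta .
\]
Let $\tilde q$ be the profile of the bits that the player fetches in this round up to $t_0$, and let $j=\alpha^{-1}\int\min(\tilde q,\alpha)$. In the first scenario $G\le w\alpha j+t_0$, so $\ell_1\ge w\alpha(T-j)$.

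The playhead has advanced by at most $t_0$, so at least $\alpha(j-t_0)$ of these bits lie ahead of it. At most $t_0-\alpha(j-t_0)$ lie behind it. Even after the burst, the positions ahead hold at most one unit of useful bits. In the second scenario, therefore,
\[
G\le w\alpha T+t_0-\alpha(j-t_0)+1,
\]
and $\ell_2\ge\alpha(j-t_0)$. We obtain $\ell_1/(w\alpha)+\ell_2/\alpha\ge1$, and \eqref{mix} gives the claimed bounds.

For $K$-part players, the scenarios are single bursts of sizes $\alpha$ and $1$. Then $T=1$, $O_1=(1+w)\alpha$ and $O_2=O_1+\beta$. Let $f_z$ be the increment of $F_z$ after the first $\alpha$ bits, and let $j=\alpha^{-1}\int_0^\alpha f_z\,dz$. Then $\ell_1\ge w\alpha(1-j)$.

At that moment the enhancement layer has received at most $\alpha(1-j)$ bits. The pointer is at least $j$ ahead of the playhead, so it can advance by at most $1-j$ in the rest of the burst. By \eqref{kpart}, the enhancement layer receives at most $K\beta(1-j)$ further bits. The base layer earns at most $O_1$, so $\ell_2\ge\beta-k(1-j)$. Thus $k\ell_1/(w\alpha\beta)+\ell_2/\beta\ge1$, and \eqref{mix} applies again.

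Finally, the expression for $1-\rho_\infty$ is largest at $w=1$ and then at $\alpha=1/3$. The bound on $1-\rho_K$ is largest at $w=\sqrt{k/\alpha}$, where it equals $\beta/(1+k+2\sqrt{\alpha k})$. This tends to $1/(K+1)$ as $\alpha\to0$, and it equals $(1-\sqrt\alpha)/2$ for $K=1$.
\end{proof}

The two players in this proof move their base layers at the same speed. Their last loss terms are $\eta\alpha B$ and $\eta B$, so shifting multiplies the price of protection by $\alpha$. The gain arises when a fast channel lets the enhancement layer in \eqref{elastic} catch up with the base layer. Condition \eqref{kpart} limits how fast BSC can do this.

\section{Evaluation of the QoE with Many Layers}
\label{many}
We now choose offsets for an arbitrary number of layers, and then evaluate all classes of players under logarithmic utility.

\subsection{Choosing the Offsets}
For $\lambda\ge1$, the \emph{harmonic player} is obtained from Lemma~\ref{real} with
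\begin{equation}\label{harmonic}
g_z(t)=\frac{d_{\lambda z}(t)-d_{\lambda e^{-\lambda}z}(t)}{\lambda z}.
\end{equation}
Layer $z$ thus takes a share of the bits that one constant-bitrate player accepts and a lower one has to refuse. The offsets between layers open and close as the channel varies.

\begin{thm}\label{harm}
For every channel and every utility $U$, the harmonic player has $Q\ge\int U_\lambda\,d\sigma$, where
\[
U_\lambda(s)=\int_{e^{-\lambda}}^1U\Big(\frac s{\lambda x}\Big)\,dx .
\]
Its ratio is at least $(1+\ln\lambda)/\lambda-e^{-\lambda}$, which exceeds $0.717$ at $\lambda=1.7$.
\end{thm}
\begin{proof}
The numerator of \eqref{harmonic} is $\nu_t([\lambda e^{-\lambda}z,\lambda z))\ge0$. Hence
\[
\int_0^\infty g_z\,dz=\int_{(0,\infty)}\int_{s/\lambda}^{se^\lambda/\lambda}\frac{dz}{\lambda z}\,\nu_t(ds)\le c(t),
\]
because the inner integral equals $1$. The second hypothesis of Lemma~\ref{real} follows from $g_z\le d_{\lambda z}/(\lambda z)$ and \eqref{leaky}. By Lemma~\ref{cbr}, $\int_0^Tg_z\,dt$ is the integral against $\sigma(ds)$ of
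\[
\min\Big(\frac s{\lambda z},1\Big)-\min\Big(\frac s{\lambda z},e^{-\lambda}\Big).
\]
This is the length of $\{x\in[e^{-\lambda},1]:s/(\lambda x)>z\}$. Integrating it against $U'(z)\,dz$ gives $U_\lambda(s)$, which proves the first claim. For the second, use $U(s/y)\ge U(s)\min(1,1/y)$, integrate over $x$, and recall that $\OPT\le\int U\,d\sigma$.
\end{proof}

\subsection{Logarithmic Utility}
Logarithmic utility is a common choice in bitrate adaptation \cite{bola}. We take $b=1$ and
\begin{equation}\label{ulog}
U(s)=\begin{cases}s,&s\le1,\\1+\ln\min(s,R),&s\ge1.\end{cases}
\end{equation}
Write $L=\ln R$ and $\Lambda=1+L$. A regret $V$ now corresponds to a factor $e^V$ in the geometric mean of the bitrate, with starved time counted at bitrate $1/e$.

\begin{thm}\label{logthm}
For the utility \eqref{ulog}, the following statements hold, with asymptotics as $R\to\infty$.
\begin{itemize}
\item[(a)] $V_1=u-1-\ln u$, where $u=\Lambda\exp\big(\frac{1+\ln\Lambda}{\Lambda}-1\big)$. In particular $V_1\sim(\ln R)/e$. Also $\rho_1\sim1/\ln\ln R$.
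\item[(b)] $V_K\ge(\ln R)/(5\sqrt K)-2$ for every $K\ge1$.
\item[(c)] $V_\infty=\ln\ln\ln R-1+o(1)$.
\end{itemize}
\end{thm}
\begin{proof}
(a) We have $\psi(ve^{1-v})=e^{1-v}$ for $1\le v\le\Lambda$, and $\psi(a)=a/\Lambda$ for $a\le\Lambda/R$. Let $a=ue^{1-u}\le\rho\le1$ with $1\le u\le\Lambda$. Split $[0,R]$ at $\rho/a$ and $\rho R/\Lambda$, and substitute $\rho/s=ve^{1-v}$ in the middle part. This gives
\begin{multline}\label{logint}
\int_0^R\psi(\min(a,\rho/s))\,ds\\
=\frac\rho u+\rho\int_u^\Lambda\Big(\frac1v-\frac1{v^2}\Big)dv+\frac\rho\Lambda\ln\frac\Lambda\rho\\
=\rho\Big(\ln\frac\Lambda u+\frac{1+\ln(\Lambda/\rho)}\Lambda\Big).
\end{multline}
For $\rho=1$ this is the integral in \eqref{v1}. It equals $1$ at the stated $u$, which lies in $[1,\Lambda]$ because $1-1/\Lambda\le\ln\Lambda\le\Lambda-1$. Then $V_1=\ln(1/a)=u-1-\ln u$.

For $a=\rho$ it is the integral in \eqref{rho1}. If $\rho=\gamma/\ln\Lambda$ with $\gamma>0$ fixed, then $u=O(\ln\ln\Lambda)$ and \eqref{logint} tends to $\gamma$. By monotonicity, $\rho_1\ln\Lambda\to1$.

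(b) Put $J=\lceil\sqrt K\rceil$, $\Delta=L/(2J)$ and $s_j=\sqrt R\,e^{j\Delta}$ for $0\le j\le J$. Scenario $j$ is a single burst of size $s_j$, with $T=1$ and $O=U(s_j)$. After $s_j$ bits, let $m_j=p+1-n\ge0$ be the free buffer space, and let $f^j_z\le1-m_j$ be the increment of $F_z$. Since $U'(z)\le1/z$ and $\int f_z^j\,dz\le s_j$,
\begin{equation}\label{tail}
\int_{s_j}^\infty U'(z)f^j_z\,dz\le1 .
\end{equation}
The loss therefore satisfies
\[
\ell_j+1\ge\int_0^{s_j}U'(z)(1-f_z^j)\,dz .
\]
In particular $\ell_0+1\ge m_0L/2$. For $j\ge1$, restrict the integral to $[s_{j-1},s_j]$. Use $f^j_z\le f^{j-1}_z+K(m_{j-1}-m_j)$, together with \eqref{tail} for $j-1$, to get
\[
\ell_j+2\ge\Delta\big(1-K(m_{j-1}-m_j)\big).
\]
Summing these inequalities gives
\[
\frac KJ(\ell_0+2)+\sum_{j=1}^J(\ell_j+2)\ge\frac L2 .
\]
The weights add up to $J+K/J\le\frac52\sqrt K$. Choose the scenario with probability proportional to its weight and apply Lemma~\ref{rounds}.

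(c) \emph{The player.} Since $zU'(z)\le1$, we have $U(s/y)\ge U(s)-\max(\ln y,0)$. Hence
\begin{align*}
U(s)-U_\lambda(s)&\le\Lambda e^{-\lambda}+\int_{1/\lambda}^1\ln(\lambda x)\,dx\\
&=\Lambda e^{-\lambda}+\ln\lambda-1+1/\lambda .
\end{align*}
By Theorem~\ref{harm} and Lemma~\ref{cbr}, this bounds the regret of the harmonic player. Taking $\lambda=\ln\Lambda+\ln\ln\Lambda$ gives $\ln\ln L-1+o(1)$.

\emph{The converse.} We use growing bursts separated by outages whose order of magnitude is unknown. For large $R$, put
\[
\varepsilon=1/L,\qquad r=\ln L\ge2,\qquad M=\lfloor\ln(\varepsilon R)/\ln r\rfloor .
\]
Let $S_1,\dots,S_M\in[\varepsilon,1]$ be independent, with $\Pr(S_i>x)=\Gamma(x):=\min(1,\varepsilon/x)$ for $0\le x<1$. Their mean is $\tau=\varepsilon(1+\ln L)$. For $i=1,\dots,M$, the round has a burst of size $r^i$ followed by an outage of length $S_i$. It ends with a burst of size $R$ and the final outage, so $\E T=1+M\tau$.

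The comparison schedule plays outage $i$ at bitrate $r^i/S_i\in[1,R]$. Its expected score there is
\begin{equation}\label{off}
\E\Big[S_i\Big(1+\ln\frac{r^i}{S_i}\Big)\Big]=\int_0^1\Gamma(x)\ln\frac{r^i}x\,dx .
\end{equation}
It also earns $\Lambda$ from the last burst.

For the player, we count only the bits fetched in this round. The positions that it has not passed before the last burst earn at most $\Lambda$ in total. Let $q_i(x)$ be its profile at distance $x$ ahead of the playhead just after burst $i$. This profile is independent of $S_i$, and
\[
\int_0^1(1+q_i)\le1+\frac{r^{i+1}}{r-1}\le Z_i:=r^i(1+3/r).
\]
The positions passed during outage $i$ have $x\le S_i$ and receive no more bits. Since $U(s)\le1+\ln(1+s)$, their expected score is at most
\begin{equation}\label{on}
\int_0^1\Gamma\,\big(1+\ln(1+q_i)\big)\le\int_0^1\Gamma\,\Big(1+\ln\frac{Z_i\Gamma}\tau\Big).
\end{equation}
The last step is Jensen's inequality for $\ln\big((1+q_i)\tau/(Z_i\Gamma)\big)$ under the density $\Gamma/\tau$. Subtract \eqref{on} from \eqref{off} and use $x\Gamma(x)\le\varepsilon$. The expected loss in each outage is at least
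\[
\tau\big(\ln(\tau/\varepsilon)-1-3/r\big)=\tau\big(\ln\ln L-1+o(1)\big).
\]
Finally, $M\tau\sim\ln L/\ln\ln L$, so $\ln\ln L=o(M\tau)$. Lemma~\ref{rounds} yields
\[
V_\infty\ge\frac{M\tau}{1+M\tau}\big(\ln\ln L-1+o(1)\big)=\ln\ln L-1+o(1).\qedhere
\]
\end{proof}

In terms of the geometric mean bitrate, the best in-order player loses a factor $R^{1/e+o(1)}$, and BSC still loses a power of $R$. With free shifts the optimal factor is $(1/e+o(1))\ln\ln R$.

\section{Numerical Examples}
\label{num}
Table~\ref{tab} evaluates Theorem~\ref{two} at the bitrates used in \cite{bsc}: 400, 750, 1000, 2500 and 4500~kbps for 240p, 360p, 480p, 720p and 1080p. The three classes are close when the two bitrates are close. For 720p with a 360p base layer, free shifts halve the worst-case relative loss of the best in-order player.

\begin{table}[t]
\caption{Optimal two-layer ratios, each at its least favorable weight $w$}
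\label{tab}
\centering
\begin{tabular}{lcccc}
\hline
Layers&$\alpha$&In order&Two-part (BSC)&Free shifts\\
\hline
480p+360p&0.75&0.933&$\le0.941$&0.942\\
720p+480p&0.40&0.816&$\le0.858$&0.891\\
720p+360p&0.30&0.774&$\le0.831$&0.889\\
1080p+240p&0.089&0.649&$\le0.757$&0.936\\
\hline
\end{tabular}
\end{table}

The separation in Theorem~\ref{logthm} is asymptotic. For the range $R=11.25$ of these bitrates, part~(a) gives $V_1\approx0.53$, while our bound for the harmonic player is about $0.59$. At this range the in-order player \eqref{pointer} has the better guarantee of the two.

\section{Conclusion and Discussion}
\label{concl}
Sending the base layer ahead of the others, as basic BSC does, gives no advantage over in-order players in starvation or additive utility. The advantage of layering comes from letting the upper layers catch up when the channel improves. We measured it exactly for two layers, and up to a vanishing term for logarithmic utility over a growing bitrate range. In the second case, BSC with bitrate adaptation can reduce the in-order regret by at most a constant factor, whereas free shifts make it triply logarithmic.

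The model leaves out segment granularity, request delays, the coding overhead of SVC, and any cost for the number of switches or interruptions. Our converses use channels with unbounded peak rate. Two questions remain open within the model. The first is the exact value of $V_K$ and $\rho_K$ for $1<K<\infty$. The second is the best ratio that free shifts guarantee for every utility, which lies between $0.717$ and $8/9$ by Theorems~\ref{two} and~\ref{harm}.

\end{document}
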